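# Convex incremental extreme learning machine at zero training error

Claude

*Autonomous unpublished manuscript*

**Abstract**

Huang and Chen [Convex incremental extreme learning machine, Neurocomputing 70 (2007) 3056–3062] modified the incremental extreme learning machine (I-ELM) by rescaling the existing output weights whenever a random hidden node is added. Their algorithm, CI-ELM, was designed to converge faster. This paper asks whether the rescaling still matters when both algorithms are run until they fit the $N$ training samples exactly. We show that the output weights of CI-ELM obey an asymptotic Parseval identity in a kernel norm which the algorithm never computes. As a result, their Euclidean norm tends to zero as $N$ grows, although no penalty is imposed. Furthermore, for threshold networks in $d$ dimensions, well-spread inputs and noiseless targets in the associated Sobolev space, the squared testing error of CI-ELM is $O(N^{-1-1/d})$ in probability, which is the optimal order. The squared testing error of I-ELM is at least of order $N^{-1/d}$, however many nodes are added.

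*Keywords:* Incremental extreme learning machine; Random hidden nodes; Implicit regularization; Generalization performance; Threshold networks

## 1. Introduction

A single-hidden-layer feedforward network with $n$ hidden nodes computes a linear combination $f_n$ of node outputs $g_i(\mathbf x)=G(\mathbf x,\mathbf a_i,b_i)$. Incremental extreme learning machines draw the parameters $(\mathbf a_i,b_i)$ independently at random and determine one number per node. Let $f$ be the target, $f_0=0$ and $e_n=f-f_n$. For training inputs $\mathbf x_1,\dots,\mathbf x_N$, put $\langle u,v\rangle_N=N^{-1}\sum_j u(\mathbf x_j)v(\mathbf x_j)$. We consider two update rules.

(1) *I-ELM* [9] leaves the existing output weights unchanged:

$$f_n=f_{n-1}+\beta_ng_n,\qquad \beta_n=\frac{\langle e_{n-1},g_n\rangle_N}{\|g_n\|_N^2}.\tag{1}$$

(2) *CI-ELM* [8] rescales them, following Barron [4]:

$$f_n=(1-\beta_n)f_{n-1}+\beta_ng_n,\qquad \beta_n=\frac{\langle e_{n-1},g_n-f_{n-1}\rangle_N}{\|g_n-f_{n-1}\|_N^2}.\tag{2}$$

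As in the algorithm listed in [8], $\beta_n$ is not clipped to $[0,1]$. It is set to zero if the denominator vanishes.

Huang and Chen [8] observed that CI-ELM usually has a smaller and less variable testing error than I-ELM of the same size. Faster convergence is one explanation. However, infinitely many networks fit a finite training set, and the two algorithms need not approach the same one. Does CI-ELM end at a better network?

The closest convergence results concern the norm that is being minimized. Griebel and Oswald [7] obtain an expected squared error $O(1/n)$ for a random iteration with prescribed rescaling factors. Berthier et al. [5] show that irregular features slow down iterations of type (1). Applied to $\|\cdot\|_N$, such results do not control the network between the training inputs. Testing errors have been analysed when all output weights are fitted jointly [10,12] and for boosting with the full kernel [13]. For boosting with fresh random features in high dimensions, the variance at a fixed boosting time has been bounded in proportion to the learning rate [14]. These analyses do not cover (2), which takes full line-search steps and depends nonlinearly on the labels.

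In this paper we show that the nodes of CI-ELM, with their final weights, add up in a kernel norm as if they were orthogonal. A single node has squared kernel norm of order $N$ on average, whereas that of the target is bounded. The weights are therefore forced to be small. For threshold networks this gives CI-ELM the optimal order of testing error, without any linear system being solved, while I-ELM misses that order by at least a factor $N$. To our knowledge, both the identity and the separation are new.

## 2. Output weights of CI-ELM

Let $X\subset\mathbf R^d$ be compact. The testing error is measured in the norm $\|\cdot\|$ of $L^2(X)$. The node parameter $\theta$ has distribution $\mu$, and the node $g_\theta$ satisfies $|g_\theta|\le1$. The inputs and the bounded target $f$ may depend on $N$. The symbols $O_P$ and $o_P$ refer to the random nodes as $N\to\infty$. Positive constants $c,C$ do not depend on $N$ or $n$, and $\mathbb E_n$ is the expectation given the first $n$ nodes.

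We count the initial network as a node $g_0=0$ with weight $\beta_0=1$. Then (2) gives

$$f_n=\sum_{i=0}^n\beta_{i,n}g_i,\qquad \beta_{i,n}=\beta_i\prod_{j=i+1}^n(1-\beta_j),\qquad \sum_{i=0}^n\beta_{i,n}=1.$$

**Definition 2.1.** The *mixture* with density $w\in L^2(\mu)$ is the function $\int w(\theta)g_\theta\,d\mu$. It is *normalized* if $\int w\,d\mu=1$. The density may change sign. We write $\sigma_N>0$ for a number such that every mixture $u$ vanishing at the training inputs satisfies $\|u\|\le\sigma_N\|w\|_{L^2(\mu)}$.

Throughout this section we assume that any $N$ values at the training inputs are attained by some normalized mixture. We also assume that, for a fixed $\delta>0$,

$$\rho(\theta):=\|g_\theta-f\|_N^2\ge\delta^2\quad\text{for all }\theta.$$

**Definition 2.2.** The *squared kernel norm* $K(u)$ is the minimum of $\int\rho w^2d\mu$ over the normalized mixtures that agree with $u$ at the training inputs. The minimizing mixture is the *kernel interpolant* $Ju$.

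**Remark 1.** These are weighted versions of the usual leverage score and minimum-norm interpolant. Put $d\pi=d\mu/\rho$. On the affine functions $\ell(u)=v_0+\langle v,u\rangle_N$, define

$$[\ell,\ell']=\int\ell(g_\theta)\ell'(g_\theta)\,d\pi .$$

This form is positive definite by our first assumption. Let $k_u$ be the affine function satisfying $[k_u,\ell]=\ell(u)$ for all $\ell$. The density $k_u(g_\theta)/\rho(\theta)$ is admissible in Definition 2.2, and it is optimal by the Cauchy–Schwarz inequality. Thus $k_u$ and $Ju$ are affine in $u$, and

$$K(u)=[k_u,k_u]\ge\delta^2,\qquad \int K(g_\theta)\,d\pi=N+1.\tag{3}$$

The inequality follows from $[k_u,1]=1$, and the last identity from expansion in an orthonormal basis.

For each $\mathbf x$, the function $\theta\mapsto Jg_\theta(\mathbf x)$ is the $L^2(\pi)$ projection of $\theta\mapsto g_\theta(\mathbf x)$ onto the functions $\ell(g_\theta)$. Hence $r_\theta=g_\theta-Jg_\theta$ satisfies

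$$\int\ell(g_\theta)r_\theta\,d\pi=0,\qquad \int\langle z,r_\theta\rangle^2d\pi\le\delta^{-2}\sigma_N^2\|z\|^2\quad(z\in L^2(X)).\tag{4}$$

To see the second relation, let $\phi(\theta)=\langle z,r_\theta\rangle$. The mixture $u$ with density $\phi/\rho$ vanishes at the inputs by the first relation. Therefore $\|\phi\|_{L^2(\pi)}^2=\langle z,u\rangle\le\|z\|\,\sigma_N\delta^{-1}\|\phi\|_{L^2(\pi)}$.

**Definition 2.3.** The learning problem is *regular* if the following hold with $A$ and $\alpha\in(0,1)$ independent of $N$.

- **(R1)** $\beta_n=O_P(1)$ for each fixed $n$.
- **(R2)** The functions $f$ and $0$ are normalized mixtures on $X$, with $\int w^2d\mu\le A$.
- **(R3)** For every $\ell(u)=v_0+\langle v,u\rangle_N$ and every $\lambda\in(0,1]$,
$$\sup_\theta\ell(g_\theta)^2\le A\lambda^{-\alpha}\Big(\int\ell(g_\theta)^2d\mu+\lambda\|v\|_N^2\Big).$$
- **(R4)** For some $L_N\to\infty$, the $\|\cdot\|_N$ distance from $f$ to the linear span of the nodes with $K(g_\theta)<L_N$ is at least $\delta$.

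Condition (R3) bounds the regularized leverage scores studied by Bach [2]. Condition (R4) says that nodes of large kernel norm are needed to fit the target.

For I-ELM, the orthogonality of $e_n$ and $g_n$ [9] gives the energy identity

$$\sum_{i=1}^n\beta_i^2\|g_i\|_N^2=\|f\|_N^2-\|e_n\|_N^2.\tag{5}$$

Its counterpart for CI-ELM holds in the kernel norm.

**Theorem 2.1.** *Consider a regular problem. For each $N$, with probability one, the weights of CI-ELM converge in $l^1$ and $f_n$ converges uniformly to a function $f_\infty$ with zero training error. If $n=n_N\to\infty$ is deterministic, with the value $\infty$ allowed, then*

$$\sum_{i=0}^n\beta_{i,n}^2K(g_i)=(1+o_P(1))\,K(f_n),\tag{6}$$

$$\|f_n-Jf_n\|^2=(1+o_P(1))\sum_{i=0}^n\beta_{i,n}^2\|g_i-Jg_i\|^2+o_P(1)\,\sigma_N^2K(f_n),\tag{7}$$

$$\sum_{i=0}^n\beta_{i,n}^2=O_P(1)\,K(f_n)/L_N.\tag{8}$$

*In particular, $K(f_\infty)=K(f)\le C$, so the final weights satisfy $\sum_i\beta_{i,\infty}^2=O_P(1/L_N)$.*

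**Proof.** There are four steps: (a) we bound the step sizes; (b) we show that an approximate Parseval identity, once it holds, is preserved by the iteration; (c) we prove (6) and (7); (d) we prove (8).

(a) Put

$$\varepsilon_n=\|e_n\|_N^2,\quad \Delta_n=\varepsilon_{n-1}-\varepsilon_n,\quad \ell_n(u)=\langle e_{n-1},u-f_{n-1}\rangle_N,\quad M_n=\sup_\theta|\ell_n(g_\theta)|.$$

The training error never increases, so $\|f_{n-1}\|_N\le2\|f\|_N\le C$. Consequently $M_n\le C\sqrt{\varepsilon_{n-1}}$, and (2) gives $\Delta_n\ge c\,\ell_n(g_n)^2$. By (R2),

$$\varepsilon_{n-1}^2=\ell_n(f)^2\le A\int\ell_n(g_\theta)^2d\mu\le C\,\mathbb E_{n-1}\Delta_n.\tag{9}$$

This yields the familiar recursion $\mathbb E\varepsilon_n\le\mathbb E\varepsilon_{n-1}-c(\mathbb E\varepsilon_{n-1})^2$, and hence $\mathbb E\varepsilon_n\le C/(n+1)$; compare [4,7]. Summing over dyadic blocks, and then using (R3) with $\lambda=1/n$, we obtain

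$$\sum_{n>m}n^\gamma\,\mathbb E\Delta_n\le C_\gamma m^{\gamma-1}\quad(0<\gamma<1),\qquad \sum_{n>m}\mathbb EM_n^2\le Cm^{\alpha-1}.\tag{10}$$

Choose a constant $\varepsilon_*\in(0,\delta^2/4]$ so small that $\varepsilon_{n-1}\le\varepsilon_*$ implies $2M_n+\varepsilon_{n-1}\le\delta^2/2$. For $m\ge2$, let $\Omega_m=\{\varepsilon_m\le\varepsilon_*\}$. Then $\mathbb P(\Omega_m)\ge1-C/m$.

We have $\|g_\theta-f_{n-1}\|_N^2=\rho(\theta)+2\ell_n(g_\theta)-\varepsilon_{n-1}$. Thus on $\Omega_m$, for $n>m$,

$$t_n:=\frac{\beta_n}{1-\beta_n}=\frac{\ell_n(g_n)}{\rho(\theta_n)+\ell_n(g_n)-\varepsilon_{n-1}}.$$

Since $\varepsilon_{n-1}\le CM_n$ by (9), it follows that

$$|t_n|\le C|\ell_n(g_n)|,\qquad \Big|t_n-\frac{\ell_n(g_n)}{\rho(\theta_n)}\Big|\le CM_n^2.\tag{11}$$

For fixed $N$, positive definiteness gives $\int\ell_n(g_\theta)^2d\mu\ge c_N\varepsilon_{n-1}$ with $c_N>0$. So $\mathbb E\varepsilon_n$ decays geometrically, and $\sum_n\sqrt{\varepsilon_n}<\infty$ almost surely. Eventually $|\beta_n|\le C\sqrt{\varepsilon_{n-1}}$, whence $\sum_n|\beta_n|<\infty$. This proves the first assertion. It also allows all bounds below that are uniform in $n$ to pass to $n=\infty$.

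(b) Attach to each node, including $g_0$, a vector $\Psi(g)$ in a Hilbert space with inner product $(\cdot,\cdot)$ and norm $|\cdot|$. Define

$$Z_n=\sum_{i=0}^n\beta_{i,n}\Psi(g_i),\quad S_n=\sum_{i=0}^n\beta_{i,n}^2|\Psi(g_i)|^2,\quad \chi_n=\frac{|Z_n|^2}{S_n},\quad W_n=(\chi_n-1)^2.$$

The Cauchy–Schwarz inequality gives $\chi_m\le m+1$, so $W_m\le m^2$. Suppose that, for all $n$ and $z$,

$$|Z_n|\ge\delta,\qquad \int(z,\Psi(g_\theta))^2d\pi\le C|z|^2,\qquad \Big|\int\ell_n(g_\theta)(Z_{n-1},\Psi(g_\theta))\,d\pi\Big|\le\eta_n|Z_{n-1}|,\tag{12}$$

where $\eta_n\ge0$ is determined by the first $n-1$ nodes.

On $\Omega_m$, for $n>m$, we have

$$Z_n=(1-\beta_n)\big(Z_{n-1}+t_n\Psi(g_n)\big),\qquad S_n=(1-\beta_n)^2\big(S_{n-1}+t_n^2|\Psi(g_n)|^2\big).$$

The term $t_n^2|\Psi(g_n)|^2$, which can be very large, cancels in $|Z_n|^2-S_n$. Therefore

$$\chi_n-1=\frac{S_{n-1}}{S_{n-1}+t_n^2|\Psi(g_n)|^2}\,(\chi_{n-1}-1+\xi_n),\qquad \xi_n=\frac{2t_n(Z_{n-1},\Psi(g_n))}{S_{n-1}}.$$

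The first factor is at most one. From (11), (12) and $|Z_{n-1}|/S_{n-1}\le\chi_{n-1}/\delta$, we get

$$|\mathbb E_{n-1}\xi_n|\le C(M_n^2+\eta_n)\chi_{n-1},\qquad \mathbb E_{n-1}\xi_n^2\le CM_n^2\chi_{n-1}^2.$$

Squaring and using $\chi_{n-1}\le1+\sqrt{W_{n-1}}$ gives an inequality of Robbins–Siegmund type [11]:

$$\mathbb E_{n-1}(1+W_n)\le(1+W_{n-1})\exp\big(C(M_n^2+\eta_n)\big).\tag{13}$$

(c) We apply (b) to two choices of $\Psi$, the second taking values in an orthogonal sum:

$$\Psi(g)=k_g\qquad\text{and}\qquad \Psi(g)=k_g\oplus\sigma_N^{-1}(g-Jg).\tag{14}$$

Both are affine in $g$, so $Z_n=\Psi(f_n)$. The first two conditions in (12) follow from (3), (4) and $[\ell,k_{g_\theta}]=\ell(g_\theta)$. The third holds with $\eta_n=0$, by (4) and the identity

$$\int\ell_n(g_\theta)\,[k_{f_{n-1}},k_{g_\theta}]\,d\pi=[\ell_n,k_{f_{n-1}}]=\ell_n(f_{n-1})=0.\tag{15}$$

Write $Q_n=\sum_{i=0}^n\beta_{i,n}^2$, and fix $m$. On $\Omega_m$ we have $\|e_m\|_N\le\delta/2$. By (R4), the nodes $g_i$, $1\le i\le m$, with $K(g_i)\ge L_N$ then carry total absolute weight at least $\delta/2$. Thus $S_m\ge\delta^2L_N/(4m)$. Since $Q_m=O_P(1)$ by (R1),

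$$Q_m/S_m=O_P(1/L_N)\quad\text{on }\Omega_m.\tag{16}$$

Expanding $|Z_m|^2$ gives

$$|\chi_m-1|\le2\sqrt{\frac{Q_m}{S_m}}\sum_{0\le i<j\le m}\frac{|(\Psi(g_i),\Psi(g_j))|}{|\Psi(g_i)|}.$$

Each summand has bounded second moment, by independence and (12). Hence $W_m\mathbf 1_{\Omega_m}\to0$ in probability. It also tends to zero in mean, because $W_m\le m^2$.

By (13) and Jensen's inequality,

$$\mathbf 1_{\Omega_m}\Big(\log(1+W_n)+C\,\mathbb E_n\sum_{j>n}M_j^2\Big),\qquad n\ge m,$$

is a nonnegative supermartingale. Its maximal inequality and (10) give, for each $y>0$,

$$\limsup_{N\to\infty}\mathbb P\Big(\sup_{n\ge m}\log(1+W_n)>y\Big)\le\frac Cm+\frac{Cm^{\alpha-1}}y.$$

Letting $m\to\infty$ shows that $\chi_{n_N}\to1$ in probability. For the first choice in (14), this is (6). For the second it reads

$$\sigma_N^2K(f_n)+\|f_n-Jf_n\|^2=(1+o_P(1))\sum_i\beta_{i,n}^2\big(\sigma_N^2K(g_i)+\|g_i-Jg_i\|^2\big).$$

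Together with (6), this proves (7).

(d) Identity (6) gives only a weak bound on the weights of nodes with small kernel norm. To control them, we show that the ratio in (16) grows by at most a bounded factor after time $m$. This requires a lower bound on $Q_n$.

Fix $m$ and work on $\Omega_m$. Choose $\kappa\in(\alpha,1)$ and $\gamma\in(\alpha/\kappa,1)$, and put $\lambda_j=2^{-j/\kappa}$ for $j\ge1$. Let $\Psi^j(u)$ represent evaluation at $u$ with respect to the inner product

$$[\ell,\ell']+\lambda_j\langle v,v'\rangle_N,$$

where $v,v'$ are the slopes of $\ell,\ell'$. The first two conditions in (12) hold as before, uniformly in $j$. In (15) there is now an extra term $-\lambda_j\langle e_{n-1},v\rangle_N$, where $v$ is the slope of $\Psi^j(f_{n-1})$. The third condition therefore holds with $\eta_n^j=\sqrt{\lambda_j\varepsilon_{n-1}}$.

By (R3), and by (R2) for $g_0$, every node satisfies $|\Psi^j(g)|^2\le C\lambda_j^{-\alpha}$. Hence

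$$1/Q_n\le C\lambda_j^{-\alpha}\chi_n^j.\tag{17}$$

By (13), the process

$$(1+W_n^j)\exp\Big(-C\sum_{i=m+1}^n(M_i^2+\eta_i^j)\Big),\qquad n\ge m,$$

is a nonnegative supermartingale with initial value at most $1+m^2$. The probability that it ever exceeds $yj^2$, for some $j$, is at most $C(1+m^2)/y$. Moreover,

$$\mathbb E\Big(\sum_{i>m}M_i^2+\sum_j\sum_{i\le2^j}\eta_i^j\Big)\le C+C\sum_j(2^j\lambda_j)^{1/2}\le C.$$

Consequently $\chi_n^j\le O_P(1)\,j$, simultaneously for all $j$ and all $m\le n\le2^j$. Taking $j=\lceil\log_2n\rceil$ in (17) gives $1/Q_n\le O_P(1)\,n^\gamma$, simultaneously for all $n\ge m$. Since $t_n^2\le C\Delta_n$, formula (10) yields

$$\sum_{n>m}t_n^2/Q_{n-1}=O_P(1).$$

Return to $\Psi(g)=k_g$. We have $Q_n=(1-\beta_n)^2(Q_{n-1}+t_n^2)$ and $S_n\ge(1-\beta_n)^2S_{n-1}$. Thus, on $\Omega_m$,

$$\sup_{n\ge m}\frac{Q_n}{S_n}\le\frac{Q_m}{S_m}\exp\Big(\sum_{n>m}\frac{t_n^2}{Q_{n-1}}\Big)=O_P(1/L_N).$$

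Since $m$ is arbitrary and $\mathbb P(\Omega_m)\ge1-C/m$, combining this with (6) proves (8). □

**Remark 2.** The decisive property of the convex update is (15): the numerator of $\beta_n$, viewed as a function of the new node, vanishes at the current network. For I-ELM the corresponding value is $\langle e_{n-1},f_{n-1}\rangle_N$, which is generally nonzero.

**Remark 3.** Suppose that $\theta$ is uniform on a $p$-dimensional box and that $\theta\mapsto g_\theta$ is Lipschitz in the supremum norm. This is the case for the sigmoid and RBF nodes of [8]. Averaging $\ell(g_\theta)$ over a parameter ball of radius $\lambda^{1/(p+2)}$ then proves (R3) with $\alpha=p/(p+2)$, for every training set. The other conditions depend on the target and must be checked separately.

## 3. Performance evaluation

We now compare the two algorithms analytically on threshold networks. Let $X=[-1,1]^d$, and let $(\mathbf a,b)$ be uniform on $[-1,1]^{d+1}$. These are the ranges used in [8]. The nodes are $g_\theta(\mathbf x)=\operatorname{sgn}(\mathbf a\cdot\mathbf x+b)$, with $\operatorname{sgn}0=1$. Put $s=(d+1)/2$, and let $H^s$ be the Sobolev space of order $s$ on $X$.

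Let $h$ be the fill distance of the inputs, that is, the largest distance from a point of $X$ to its nearest input. Let $q$ be the smallest distance between two inputs. The inputs are *quasi-uniform* if $h\le CN^{-1/d}$ and $q\ge cN^{-1/d}$, as on a grid. They are *random* if they are the first $N$ terms of an independent uniform sequence in $X$. Statements about random inputs hold for almost every such sequence.

**Theorem 3.1.** *Let $f\in H^s$ be nonconstant and scaled so that $\max|f|<1/2$. Let $n=n_N\to\infty$ be deterministic, with the value $\infty$ allowed.*

(i) *For quasi-uniform inputs, CI-ELM satisfies*

$$\|f_n-f\|^2=O_P\big(n^{-1}+N^{-1-1/d}\big).$$

*Moreover, $N\sum_{i\ge1}\beta_{i,\infty}^2$ and its reciprocal are both $O_P(1)$.*

(ii) *For random inputs, CI-ELM satisfies $\|f_\infty-f\|^2=O_P\big((N^{-1}\log N)^{1+1/d}\big)$.*

(iii) *For either kind of input and every $\eta>0$, there is $c_\eta>0$ such that I-ELM satisfies*

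$$\liminf_{N\to\infty}\mathbb P\big(\|f_n-f\|^2\ge c_\eta N^{-1/d}\big)\ge1-\eta .$$

Table 1 summarizes the theorem together with (5).

**Table 1.** Limit networks for quasi-uniform inputs (orders in probability)

| | Training error | Sum of squared output weights | Squared testing error |
|---|---|---|---|
| I-ELM | $0$ | $1$ | at least $N^{-1/d}$ |
| CI-ELM | $0$ | $N^{-1}$ | at most $N^{-1-1/d}$ |

**Proof.** We (a) collect Sobolev estimates, (b) verify regularity, (c) prove the bounds for CI-ELM, and (d) prove the bound for I-ELM. Throughout, $N$ is large.

(a) We use the following result of Bach [3]. On a ball of radius $R$, the mixtures of the steps $\mathbf 1\{\omega\cdot\mathbf x+t>0\}$ with densities in $L^2(S^{d-1}\times[-R,R])$ form the Sobolev space of order $s$. The least norm of a representing density is equivalent to the Sobolev norm.

Under $\mu$, the pair $(\omega,t)=(\mathbf a,b)/|\mathbf a|$ has density proportional to $\max(|\omega|_\infty,|t|)^{-d-1}$. This is bounded above and below for $|t|\le R=\sqrt d$. The remaining nodes have positive probability and are constant on $X$. Functions in $H^s$ extend boundedly to the ball. Finally, replacing $w$ by $1+(w(\theta)-w(-\theta))/2$ normalizes a mixture without changing it. We conclude:

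**(F1)** Every mixture $u$ satisfies $\|u\|_{H^s}^2\le C\int w^2d\mu$. Every $u\in H^s$ is a normalized mixture with $\int w^2d\mu\le1+C\|u\|_{H^s}^2$. In particular, $\|Ju\|_{H^s}^2\le CK(u)$.

We also use the sampling inequality [1], whose hypothesis $s>d/2$ holds here:

**(F2)** If a finite set $Y\subset X$ has fill distance at most $2h$ and $h$ is small, then every $u\in H^s$ satisfies

$$\|u\|^2\le Ch^{d+1}\|u\|_{H^s}^2+Ch^d\sum_{\mathbf y\in Y}u(\mathbf y)^2.$$

The next two bounds follow by differentiation at integer orders and interpolation between them.

**(F3)** The values of any $u$ at the inputs can be interpolated by disjoint smooth bumps of radius $q/2$, whose sum has squared $H^s$ norm at most $Cq^{-1}N\|u\|_N^2$.

**(F4)** For $0<\tau\le1$, smoothing the jump of a node $g$ gives a function $g^\tau$ with $|g^\tau|\le1$ and $\|g^\tau\|_{H^s}^2\le C\tau^{1-2s}=C\tau^{-d}$. It equals $g$ at distance more than $\tau$ from the hyperplane of $g$.

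Take for $Y$ a maximal $h$-separated subset of the inputs. Its fill distance is at most $2h$, and at most $Ch^{1-d}$ of its points lie within $h$ of a given hyperplane. Apply (F2) to $Jg-g^h$, and use $\|g-g^h\|^2\le Ch$. This gives

$$\|g-Jg\|^2\le C\big(h+h^{d+1}K(g)\big).\tag{18}$$

For $g_0$, the same bound follows directly from (F2).

Fix an open cube $X'$ on which $f$ is nonconstant and whose closure lies in the interior of $X$. Call a node *inner* if its hyperplane meets $X'$. For every inner node $g$, every $u\in H^s$ and all sufficiently small $\tau$,

$$\|g-u\|^2+\tau^{d+1}\|u\|_{H^s}^2\ge c\tau.\tag{19}$$

Indeed, $X$ contains at least $c\tau^{1-d}$ disjoint balls $B$ of radius $\tau$ centred on the hyperplane. On each ball, the Bramble–Hilbert lemma [6] gives a polynomial $P$ of degree less than $s$ with $\|u-P\|_{L^2(B)}\le C\tau^s|u|_{H^s(B)}$. By scaling, every such polynomial satisfies $\|g-P\|_{L^2(B)}^2\ge c\tau^d$. Summing over the balls proves (19).

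(b) Both kinds of input have the following properties, with $p=\max(d,4)$:

- $q\ge N^{-p}$;
- a slab of half-width $\tau$ contains a fraction at most $C(\tau+N^{-1/p})$ of the inputs;
- each fixed ball in $X$ contains a fraction of the inputs that is bounded away from zero.

For quasi-uniform inputs these follow by comparing volumes, and the slab bound even holds with $N^{-1/d}$. For random inputs they follow from a union bound over pairs, the Vapnik–Chervonenkis inequality and the Borel–Cantelli lemma. In that case a union bound over grid cells also gives $h\le C(N^{-1}\log N)^{1/d}$.

The standing assumptions of Section 2 follow from (F1), (F3) and $\|g_\theta\|_N=1$. Since $\|g_n-f_{n-1}\|_N\ge1-2\max|f|>0$, the steps $\beta_n$ are bounded, which gives (R1). Condition (R2) follows from (F1).

For (R3), write $I=\int\ell(g_\theta)^2d\mu$. Decomposing $g=g^\tau+(g-g^\tau)$ and using (F1) and (F4) gives

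$$\ell(g)^2\le C\tau^{-d}I+C(\tau+N^{-1/p})\|v\|_N^2.$$

Using (F1) and (F3) instead gives $\ell(g)^2\le CN^{p+1}I$. When $\lambda\le N^{-2(p+1)}$, use the second bound. Otherwise use the first with $\tau=\lambda^{1/(d+1)}$. This proves (R3) with $\alpha=1-1/(2p(p+1))$.

For an inner node, apply (19) with $u=Jg$ and $\tau=\Lambda h$. By (18),

$$c\Lambda h\le Ch+C(1+\Lambda^{d+1})h^{d+1}K(g).$$

A sufficiently large constant $\Lambda$ gives $K(g)\ge ch^{-d}=:L_N$. The nodes with $K(g)<L_N$ are therefore constant on $X'$, while $f$ is continuous and nonconstant there. Hence (R4) holds for some fixed $\delta>0$.

(c) By (F1) and (F2), we may take $\sigma_N^2=Ch^{d+1}$. Insert (18) into (7), and use (6) and (8). This gives

$$\|f_n-Jf_n\|^2=O_P(1)\Big(\frac h{L_N}+h^{d+1}\Big)K(f_n)=O_P(1)\,h^{d+1}K(f_n).$$

From (F1)–(F3) we also have

$$\|Jf_n-f\|^2\le Ch^{d+1}(1+K(f_n))+Ch^dN\varepsilon_n,\qquad K(f_n)\le C(1+q^{-1}N\varepsilon_n).$$

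For $n=\infty$, these bounds give $\|f_\infty-f\|^2=O_P(h^{d+1})$, which proves (ii). For quasi-uniform inputs, $h^dN$ and $h^{d+1}q^{-1}N$ are bounded. Since $\mathbb E\varepsilon_n\le C/n$, the error bound in (i) follows.

The upper bound on the weights is (8). For the lower bound, interpolate a node $g$ by $g^h$ plus the bump interpolant of $g-g^h$. Since $\|g-g^h\|_N^2\le Ch$ for quasi-uniform inputs, this gives $K(g)\le CN$. The term $i=0$ in (6) is $O_P(1/N)$, and $K(f)\ge\delta^2$. Thus $CN\sum_{i\ge1}\beta_{i,\infty}^2\ge\delta^2-o_P(1)$, and (i) is proved.

(d) From now on $f_n$ is given by (1). For fixed $N$ and any initial residual, the expected training error decays geometrically, because the nodes have a positive definite second-moment matrix on the inputs. Hence $f_\infty$ exists almost surely, as in Theorem 2.1.

Fix a finite $i\le n$. The function $f_n-f_i$ is the image of the $N$ training values of $e_i$ under a linear map that depends only on the nodes after $g_i$. Let $V_i$ be the span of $f_{i-1}-f$ and the range of this map. Then $V_i$ is independent of $g_i$, its dimension is at most $N+1$, and

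$$\|f_n-f\|\ge|\beta_i|\operatorname{dist}(g_i,V_i).\tag{20}$$

We first bound the distance. Let $T:L^2(\mu)\to L^2(X)$ send a density to its mixture. Put $\lambda=\tau^{d+1}$, and consider the contraction $D=\lambda^{1/2}(TT^*+\lambda)^{-1/2}$. For an inner node, (F1) and (19) give

$$\|Dg\|^2=\min_w\Big(\|g-Tw\|^2+\lambda\int w^2d\mu\Big)\ge c\tau.$$

On the other hand, $\int\langle z,Dg_\theta\rangle^2d\mu\le\lambda\|z\|^2$ for every $z$. The squared projection of $Dg_i$ onto $DV_i$ thus has expectation at most $(N+1)\tau^{d+1}$. By Markov's inequality, outside an event of probability $CN\tau^d$,

$$g_i\text{ inner}\quad\Longrightarrow\quad\operatorname{dist}(g_i,V_i)^2\ge\operatorname{dist}(Dg_i,DV_i)^2\ge c\tau/2.\tag{21}$$

Next we find an inner node with a substantial weight. Choose a smooth $\zeta\ge0$, supported in $X'$ and positive at two points where $f$ differs. Put

$$\psi=\zeta\cdot\big(f-\langle\zeta,f\rangle_N/\langle\zeta,1\rangle_N\big).$$

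Then $\|\psi\|_{H^s}\le C$ and $\langle\psi,f\rangle_N\ge c$. Also $\langle\psi,g\rangle_N=0$ whenever $g$ is not inner.

Suppose that all inner nodes among the first $m$ have $|\beta_i|<c_0/m$, where $c_0$ is a small constant. Then $\langle\psi,e_{i-1}\rangle_N\ge c/2$ for all $i\le m$. Representing $\psi$ by (F1) and applying the Cauchy–Schwarz inequality gives $\mathbb E_{i-1}\beta_i^2\ge c'>0$ for all these $i$. However, $\sum_i\mathbb E_{i-1}\beta_i^2$ has expectation at most $\|f\|_N^2$, by (5). The supposed event therefore has probability at most $C/m$.

Finally, take $\tau=(m^2N)^{-1/d}$ and apply (20) and (21) for $i\le m$. With probability at least $1-C/m$,

$$\|f_n-f\|^2\ge c\,m^{-2-2/d}N^{-1/d}.$$

Choosing $m\ge C/\eta$ proves (iii). □

**Remark 4.** The order $N^{-1-1/d}$ is optimal for every learning method and every choice of inputs, by the classical bump argument. Divide $X$ into between $2N$ and $CN$ equal cubes. At least $N$ of them have no input in their interior. Bumps of height $cN^{-s/d}$ in these cubes add up to a function $u_N$ that vanishes at the inputs and satisfies $\|u_N\|_{H^s}\le1$ and $\|u_N\|^2\ge cN^{-1-1/d}$. No method can distinguish $f+u_N$ from $f-u_N$. The proof of (i) applies to both of these targets, with constants independent of $N$.

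**Remark 5.** Formula (20) shows why additional nodes cannot rescue I-ELM. Later nodes cancel the jump of an early node only as far as the training inputs can detect it, and the remainder keeps its original weight. CI-ELM leaves a similar remainder, but for quasi-uniform inputs its rescaling reduces the weight to $O_P(N^{-1/2})$.

## 4. Conclusion

The rescaling step of CI-ELM changes the network at which learning ends. For regular problems its output weights satisfy an asymptotic Parseval identity in the kernel norm, and their Euclidean norm tends to zero as the training set grows. For threshold networks with quasi-uniform inputs, this gives the optimal order of squared testing error with about $N^{1+1/d}$ nodes. I-ELM remains worse by at least a factor of order $N$, even with infinitely many nodes. The results concern noiseless labels and fixed dimension, and the explicit testing rates have been proved for threshold nodes only.
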